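\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\def\d{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mf}{\mathcal{M}^{\rm f}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\id}{\mathds{1}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\elic}{elic}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
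\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A characterization of elicitability for tail risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tail risk measure applies a functional, its generator, to the part of a loss distribution above a quantile. Fissler, Liu, Wang and Wei showed that it is jointly elicitable with the quantile if the generator has a strictly consistent score that is strictly increasing in the observation, and they asked for a full characterization. We give one for identifiable generators of any dimension, on convex classes containing the point masses, by describing all consistent scores of the pair without smoothness assumptions. For a real-valued generator with an oriented identification function, the exact condition is monotonicity of a strictly consistent score, up to an additive function of the observation, on the set of quantiles compatible with the forecast. The tail risk measure alone is elicitable exactly when such a score is constant on that set. The original condition is not necessary, but it cannot be omitted. We also exhibit a generator of elicitation complexity one whose tail risk measure has infinite elicitation complexity.

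\vspace{0.5em}\noindent
\textbf{Key-words}: Tail risk measures, elicitability, consistent scores, elicitation complexity, bounded variation

\vspace{0.5em}\noindent
\textbf{MSC Classification}: 91G70; 62C05; 26A45
\end{abstract}

\section{Introduction}

Value-at-Risk (VaR) and Expected Shortfall (ES) depend on a loss distribution only through its upper tail. In the theory of \citet{LW21}, a risk measure of this kind has the form $\rho(F)=\rho^*(F_p)$, where $F_p$ is the distribution of the loss above its $p$-quantile $Q_p(F)$, and $\rho^*$ is called the generator. To compare forecasts of $\rho$, or to fit it by regression, one needs a score whose expectation is minimized only by correct forecasts. Functionals that have such a score are called elicitable. ES is not elicitable \citep{G11}, but the pair of ES and the quantile is \citep{FZ16}.

\citet{FLWW24} extended the latter result from the mean to other generators. Their Theorem 5.3 states that if $\rho^*$ has a strictly consistent score $S^*(x,y)$ that is strictly increasing in $y$ for every $x$, then
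\begin{equation}\label{eq:FLWW}
S(v,x,y)=S^*(x,y\vee v)-pS^*(x,v)+a(y)
\end{equation}
is strictly consistent for $(Q_p,\rho)$. The theorem also contains a converse, which holds almost everywhere, for classes of distributions with continuous densities, under eight technical assumptions. These include identifiability of $\rho^*$ and twice continuous differentiability of the expected score, so the converse cannot rule out non-smooth scores. Two of the questions left open in that paper are the following. Which generators make $\rho$, or $(Q_p,\rho)$, elicitable? And if $\rho^*$ has elicitation complexity $k$ in the sense of \citet{FK21}, does $\rho$ have complexity at most $k+1$?

Several other works bear on these questions. For spectral risk measures, \citet{FZ16} imposed monotonicity only on sections of the action domain. \citet{FZ19} showed that this can fail to give consistency on general domains, and that it suffices on the natural one. \citet{FH24} found identifiable pairs of systemic risk measures that are not elicitable; there the observation is bivariate. Recently, \citet{J26} proved that the $n$th central moment has elicitation complexity $n$, although two equations identify it. The convex-analytic construction of that paper is one ingredient of our Section \ref{sec:complexity}.

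Our main results, Theorems \ref{thm:scores} and \ref{thm:criterion}, answer the first question. Theorem \ref{thm:scores} describes all consistent and all strictly consistent scores for $(Q_p,\rho)$, at every attainable forecast and every observation. The generator may be vector-valued, and the score need only be integrable. The class of distributions is convex and contains the point masses, as do the usual classes defined by moment conditions; it is thus of a different type from the classes in the converse of \citet{FLWW24}. The only assumption on the generator is weaker than identifiability. Theorem \ref{thm:criterion} gives criteria in terms of a single score. Let $I_x$ be the set of $p$-quantiles of distributions with $\rho(F)=x$. Then
\begin{align*}
\rho\text{ is elicitable}&\iff\text{some }S^*(x,\cdot)+g\text{ is constant on }I_x\text{ for all }x,\\
(Q_p,\rho)\text{ is elicitable}&\iff\text{some }S^*(x,\cdot)+g\text{ is increasing on }I_x\text{ for all }x.
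\end{align*}
Here $S^*$ is a strictly consistent score for $\rho^*$ and $g$ is an arbitrary function. Necessity in the second line is proved for real-valued generators with an oriented identification function. On the moment classes, all monotone generators of this type meet the criterion. For ratios of expectations it becomes a bounded variation condition. Theorem \ref{thm:complexity} answers the second question in the negative: passing to the tail can raise the complexity from one to infinity.

Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:def} contains the definitions and two lemmas. The characterization and its applications are in Section \ref{sec:main}, and elicitation complexity is treated in Section \ref{sec:complexity}. Section \ref{sec:concl} lists what remains open. Two longer proofs are given in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

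We write $\M^0$ for the Borel probability distributions on $\R$, and use one symbol for a distribution and its distribution function. The subclasses $\M^q$, $q\in[1,\infty)$, $\M^\infty$ and $\Mf$ consist of the distributions with finite $q$th moment, compact support and finite support, respectively. The point mass at $y$ is $\delta_y$. For a class $\M$, let $\M_{\ge v}$ be the set of its members concentrated on $[v,\infty)$, and let $\M^*=\bigcup_{v\in\R}\M_{\ge v}$.

A distribution in place of an observation denotes integration, as in $S(x,F)=\int S(x,y)\d F(y)$ or $u(F)=\int u\d F$. A function is $\M$-integrable if it is Borel and integrable under each $F\in\M$. The words increasing and decreasing are meant in the weak sense. A function $u$ is \emph{locally BV} if it has bounded variation on each compact interval. In that case $T_u(y)$ denotes its total variation between $0$ and $y$, taken with the sign of $y$. Then $T_u+cu$ is increasing whenever $|c|\le1$.

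\subsection{Tail risk measures and attainable forecasts}

Fix $p\in(0,1)$. Let $F^{-1}(r)=\inf\{y:F(y)\ge r\}$, and define the $p$-quantile and the tail distribution by
$$
Q_p(F)=\{v:F(v-)\le p\le F(v)\}=[\VaR_p^-(F),\VaR_p^+(F)],\qquad F_p=\frac{(F-p)_+}{1-p}.
$$
If $Y\sim F$ and $v\in Q_p(F)$, then $Y\vee v$ has law $p\delta_v+(1-p)F_p$. Thus $F_p$ is concentrated on $[v,\infty)$, and for $F_p$-integrable $f$,
\begin{equation}\label{eq:tail}
\int f(y\vee v)\d F(y)-pf(v)=(1-p)f(F_p).
\end{equation}
In the other direction, if $G$ is concentrated on $[v,\infty)$ and $y\le v$, then
\begin{equation}\label{eq:lift}
F=p\delta_y+(1-p)G\quad\text{satisfies}\quad F_p=G,\quad \VaR_p^-(F)=y,\quad [y,v]\subseteq Q_p(F).
\end{equation}

Until the end of Section \ref{sec:main}, $\M$ is a convex class that contains all point masses, and contains $F_r$ whenever $F\in\M$ and $r\in(0,1)$. Examples are $\M^0$, $\M^q$, $\M^\infty$ and $\Mf$. If $Y\sim F\in\M$, then the law of $Y\vee v$ belongs to $\M_{\ge v}$ for every $v$, since it is $F$, $\delta_v$, or a mixture of $\delta_v$ and $F_{F(v)}$.

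A \emph{generator} is a map $\rho^*\colon\M^*\to\R^k$. Its \emph{tail risk measure} is $\rho(F)=\rho^*(F_p)$, $F\in\M$. We put
$$
\A_v=\rho^*(\M_{\ge v}),\qquad \A=\bigcup_{v\in\R}\A_v,\qquad \D=\{(v,x):x\in\A_v\},\qquad I_x=\{v:x\in\A_v\}.
$$
By \eqref{eq:lift}, $\D$ is exactly the set of values of $(Q_p,\rho)$. The sets $\A_v$ shrink as $v$ grows, so $I_x$ is an interval unbounded from below for each $x\in\A$. For the mean, $I_x=(-\infty,x]$.

\section{Elicitability, identifiability and finite determination}\label{sec:def}

\begin{definition}
Let $T$ assign a nonempty subset of an action domain $\mathsf B\subseteq\R^n$ to each member of a class $\mathcal C$. Points are identified with singletons.
\begin{enumerate}[(i)]
\item A \emph{score} is a function $S\colon\mathsf B\times\R\to\R$ with $S(x,\cdot)$ $\mathcal C$-integrable for each $x$. It is \emph{$\mathcal C$-consistent} for $T$ if $T(F)\subseteq\argmin_xS(x,F)$ for all $F\in\mathcal C$, and \emph{strictly} so if the two sets are always equal. If a strictly consistent score exists, $T$ is \emph{$\mathcal C$-elicitable}.
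\item $T$ is \emph{$\mathcal C$-identifiable} if there is $V\colon\R^n\times\R\to\R^n$, $\mathcal C$-integrable in the second argument, with $T(F)=\{x:V(x,F)=0\}$ for all $F\in\mathcal C$. For real-valued $T$, the identification function $V$ is \emph{oriented} if $V(x,F)$ always has the sign of $x-T(F)$.
\end{enumerate}
\end{definition}

Orientation is taken from \citet{SPWZ14}. Elicitability does not depend on the action domain, as long as it contains the values of $T$. Indeed, a strictly consistent score can be restricted to these values, and it can be extended to further forecasts by $S(x_0,y)+1$, where $x_0$ is fixed. We therefore use the domain $\A$ for $\rho^*$ and $\rho$, and the domain $\D$ for $(Q_p,\rho)$.

\begin{assumption}\label{ass}
Either $\M=\Mf$, or $\rho^*$ is \emph{finitely determined}: for each $x\in\A$ there are $m\in\mathbb N$, an $\M^*$-integrable function $W_x\colon\R\to\R^m$ and a set $C_x\subseteq\R^m$ such that, for $G\in\M^*$, we have $\rho^*(G)=x$ if and only if $W_x(G)\in C_x$.
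\end{assumption}

Identifiable generators are finitely determined. So are generators defined by finitely many inequalities between expectations, such as the one in Example \ref{ex:lambda}. The assumption is used only through the next lemma.

\begin{lemma}\label{lem:finite}
Suppose that Assumption \ref{ass} holds, and let $f\colon\R\to\R^n$ be Borel and $v\in\R$.
\begin{enumerate}[(i)]
\item If $G\in\M_{\ge v}$ and $f$ is $G$-integrable, there is $G'\in\Mf_{\ge v}$ with $f(G')=f(G)$ and $\rho^*(G')=\rho^*(G)$.
\item If $F\in\M$, $v^*\in Q_p(F)$ and $f$ is $F$-integrable, there is $F'\in\Mf$ with $f(F')=f(F)$, $\rho(F')=\rho(F)$ and $Q_p(F')\cap\{v,v^*\}=Q_p(F)\cap\{v,v^*\}$.
\end{enumerate}
Consequently, $\A_v=\rho^*(\Mf_{\ge v})$. Moreover, a score for $\rho^*$ on $\M^*$, or for $\rho$ or $(Q_p,\rho)$ on $\M$, is (strictly) consistent as soon as it is (strictly) $\Mf$-consistent.
\end{lemma}

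\begin{proof}
There is nothing to prove if $\M=\Mf$. Otherwise we use the theorem of \citet{R57}: the integrals of finitely many integrable functions under a probability measure are also their integrals under some finitely supported probability measure. For (i), apply it to $f$, $W_{\rho^*(G)}$ and $\id_{\{y<v\}}$. For (ii), apply it to $f$, $W_{\rho(F)}(y\vee v^*)$ and the indicators of $y<v$, $y\le v$, $y<v^*$ and $y\le v^*$. The indicators give the claim on quantiles, and then \eqref{eq:tail} gives $W_{\rho(F)}(F'_p)=W_{\rho(F)}(F_p)$. For the last statement, let $f$ be the difference between the scores of a given forecast and of a correct one.
\end{proof}

The second lemma collects standard facts on minima of affine functions. Part (ii) is the envelope argument behind revenue equivalence in mechanism design \citep{MS02}; see \citet{FK21b} for the link between that subject and elicitation. It will take the place of differentiating the score.

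\begin{lemma}\label{lem:affine}
Let $\ell_z$, $z\in Z$, be affine functions on $[0,1]$. Suppose that $h(t)=\min_z\ell_z(t)$ is attained at some $z_t$ for each $t\in[0,1]$.
\begin{enumerate}[(i)]
\item The function $h$ is concave and Lipschitz.
\item If $c\colon Z\to\R$ and $z_t$ also minimizes $\ell_z(t)+c(z)$ for each $t$, then $c(z_0)=c(z_1)$.
\item If $h$ is affine, then a minimizer at one point of $(0,1)$ is a minimizer at every point of $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $h$ is concave, and the slope $m_t$ of $\ell_{z_t}$ is a supergradient at $t$, also for $t\in\{0,1\}$. All difference quotients of $h$ therefore lie in $[m_1,m_0]$. This gives (i) and $h(1)-h(0)=\int_0^1m_t\d t$. In (ii), the same formula holds for $h(t)+c(z_t)$ with the same slopes. In (iii), $\ell_z-h$ is a nonnegative affine function with an interior zero.
\end{proof}

\section{Elicitability results}\label{sec:main}

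\subsection{Consistent scores for the pair}

We first show that every consistent score has the shape \eqref{eq:FLWW}, provided that the score of the generator may depend on the quantile forecast.

\begin{theorem}\label{thm:scores}
Suppose that Assumption \ref{ass} holds. A score $S$ is (strictly) $\M$-consistent for $(Q_p,\rho)$ if and only if
\begin{equation}\label{eq:form}
S(v,x,y)=R_v(x,y\vee v)-pR_v(x,v)+a(y)\qquad\text{for all }(v,x)\in\D,\ y\in\R,
\end{equation}
with functions $a\colon\R\to\R$ and $R_v\colon\A_v\times[v,\infty)\to\R$ such that
\begin{enumerate}[(a)]
\item $R_v$ is (strictly) $\Mf_{\ge v}$-consistent for $\rho^*$, for each $v$;
\item for $G\in\Mf$, the number $H^*(G)=R_v(\rho^*(G),G)$ is the same for all $v$ with $G\in\Mf_{\ge v}$;
\item $R_w(x,w)\le R_w(x,v)$ (with strict inequality) whenever $w<v$ and $x\in\A_v$.
\end{enumerate}
If $S$ has this form with (a) in the strict and (c) in the weak version, then every minimizer $(v,x)$ of $S(\cdot,\cdot,F)$, $F\in\M$, satisfies $x=\rho(F)$.
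\end{theorem}

\begin{proof}
\emph{Necessity.} Fix $y,y'\in\R$. For $(v,x)\in\D$ with $v\ge y\vee y'$, put $\Delta(v,x)=S(v,x,y)-S(v,x,y')$. We claim that $\Delta$ is constant.

Given $x_0,x_1\in\A_v$, choose $G_i\in\Mf_{\ge v}$ with $\rho^*(G_i)=x_i$, and let $G_t=(1-t)G_0+tG_1$. By \eqref{eq:lift}, $\rho^*(G_t)$ minimizes
$$
x\mapsto pS(v,x,y')+(1-p)S(v,x,G_t)
$$
over $\A_v$. It also minimizes the same expression with $y$ in place of $y'$, which differs from it by $p\Delta(v,x)$. Lemma \ref{lem:affine}(ii) gives $\Delta(v,x_0)=\Delta(v,x_1)$. Next let $y\vee y'\le w<v$, $G\in\Mf_{\ge v}$ and $x=\rho^*(G)$. The forecasts $(w,x)$ and $(v,x)$ are both correct for $p\delta_y+(1-p)G$, and so have equal expected scores. The same holds for $p\delta_{y'}+(1-p)G$. Subtracting the two equalities gives $\Delta(w,x)=\Delta(v,x)$, and the claim follows.

Let $a(y)$ be the constant obtained for $y'=0$. Taking $v$ large shows that the constant for a general pair $y,y'$ is $a(y)-a(y')$. Hence $S(v,x,y)-a(y)$ takes a single value $c(v,x)$ on $y\le v$. Then \eqref{eq:form} holds with
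\begin{equation}\label{eq:Rv}
R_v(x,y)=S(v,x,y)-a(y)+\frac{p}{1-p}\,c(v,x),\qquad y\ge v.
\end{equation}
For $x\in\A_v$, $y\le v$ and $G\in\M_{\ge v}$ we obtain
\begin{equation}\label{eq:lifted}
S\big(v,x,p\delta_y+(1-p)G\big)=pa(y)+(1-p)\int\big(R_v(x,\cdot)+a\big)\d G.
\end{equation}
Together with \eqref{eq:lift}, this gives (a). It also gives (b), on comparing two correct forecasts $(w,\rho^*(G))$ and $(v,\rho^*(G))$ with $y\le w<v$. For (c), choose $G\in\Mf_{\ge v}$ with $\rho^*(G)=x$, and let $F=p\delta_v+(1-p)G$. By (b),
$$
S(w,x,F)-S(v,x,F)=p\big(R_w(x,v)-R_w(x,w)\big).
$$
Since $(v,x)$ is correct for $F$ and $(w,x)$ is not, (c) follows.

\emph{Sufficiency.} By Lemma \ref{lem:finite}(ii), it is enough to prove all remaining assertions on $\Mf$. There we may take $a=0$. Put $H(F)=(1-p)H^*(F_p)$. By \eqref{eq:tail},
\begin{equation}\label{eq:correct}
S(v,x,F)=(1-p)R_v(x,F_p)\qquad\text{for }v\in Q_p(F),\ x\in\A_v.
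\end{equation}
So each correct forecast has expected score $H(F)$. If $w\le\bar v=\VaR_p^-(F)$ and $x\in\A_{\bar v}$, then (a)--(c) give
\begin{equation}\label{eq:key}
S(w,x,F)=(1-p)R_w(x,F_p)+\int_0^p\Big(R_w\big(x,F^{-1}(r)\vee w\big)-R_w(x,w)\Big)\d r\ \ge\ H(F).
\end{equation}
The inequality is strict if $w<\bar v$ and (c) is strict, because then $F(w)<p$.

Now let $(v,x)\in\D$ and $F\in\Mf$ be arbitrary. Choose $G\in\Mf_{\ge v}$ with $\rho^*(G)=x$, and put
$$
F^0=p\delta_v+(1-p)G,\qquad F^t=(1-t)F^0+tF,\qquad h(t)=H(F^t).
$$
We show that $h$ is concave. Let $y_1,\dots,y_n$ be the atoms of $F^{1/2}$. The closed intervals $J_i=\{t:y_i\in Q_p(F^t)\}$ cover $[0,1]$, and by \eqref{eq:correct},
\begin{equation}\label{eq:pieces}
h(t)=\min_{z\in\A_{y_i}}S(y_i,z,F^t),\qquad t\in J_i.
\end{equation}
So $h$ is continuous by Lemma \ref{lem:affine}(i). Fix $t$ and write $Q_p(F^t)=[w,w']$. Then $\rho(F^t)\in\A_{w'}$, and $F^t(w-)<p<F^t(w')$ since the support is finite. These inequalities persist for $F^s$ with $s$ near $t$, so that $w\le\VaR_p^-(F^s)\le w'$. By \eqref{eq:key}, the affine function $s\mapsto S(w,\rho(F^t),F^s)$ lies above $h$ near $t$, and it equals $h$ at $t$.

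A continuous function with such a local majorant at every point is concave. Otherwise its difference with one of its chords has a negative minimum between the ends of that chord. At the leftmost minimizer, the local majorant must be parallel to the chord, and this produces minimizers further to the left.

At $t=0$ the majorant is $s\mapsto S(v,x,F^s)$. By concavity it lies above $h$ on all of $[0,1]$. In particular $S(v,x,F)\ge H(F)$, which is consistency.

\emph{Strictness.} Let (a) be strict and suppose that $S(v,x,F)=H(F)$. The concave function $h$ then meets an affine majorant at both endpoints, so it is affine. The minimizer in \eqref{eq:pieces} is unique and equals $\rho(F^t)$. By Lemma \ref{lem:affine}(iii), it is constant on each $J_i$. As finitely many of these closed intervals cover $[0,1]$, we get $\rho(F^t)=x$ for all $t$. In particular $x=\rho(F)$.

Let (c) be strict as well. Then \eqref{eq:key} excludes $v<\VaR_p^-(F)$. If $v>\VaR_p^+(F)$, then $F(v-)>p$, and so $w=\VaR_p^-(F^t)<v$ for some $t\in(0,1)$. The forecast $(w,x)$ is optimal for $F^t$. By Lemma \ref{lem:affine}(iii) with $Z=\D$, it is also optimal for $F^0$. Since $w<v=\VaR_p^-(F^0)$, this contradicts \eqref{eq:key}. Hence $v\in Q_p(F)$.
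\end{proof}

\begin{example}\label{ex:kink}
The dependence of $R_v$ on $v$ is needed already for $(Q_p,\ES_p)$ on $\M^1$. Let $\phi$ be strictly convex with subgradients in $[-1,1]$, and let $\xi(v,x)$ be any subgradient of $\phi$ at $x$. Then
$$R_v(x,y)=\xi(v,x)(x-y)-\phi(x)+2y$$
satisfies the strict versions of (a)--(c). At a kink of $\phi$, the subgradient may vary freely with $v$, and the resulting score is then not of the form \eqref{eq:FLWW}.
\end{example}

\subsection{Criteria for elicitability}

The next result expresses elicitability through a single score of the generator. Call $R\colon\A\times\R\to\R$ a \emph{shifted score} for $\rho^*$ if $R(x,y)=S^*(x,y)+g(y)$, where $S^*$ is a strictly $\M^*$-consistent score for $\rho^*$ and $g\colon\R\to\R$ is arbitrary. In particular, $g$ need not be integrable.

\begin{theorem}\label{thm:criterion}
Suppose that Assumption \ref{ass} holds.
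\begin{enumerate}[(i)]
\item $\rho$ is $\M$-elicitable if and only if $\rho^*$ has a shifted score $R$ such that $R(x,\cdot)$ is constant on $I_x$ for each $x\in\A$.
\item If $\rho^*$ has a shifted score $R$ such that $R(x,\cdot)$ is increasing on $I_x$ for each $x\in\A$, then $(Q_p,\rho)$ is $\M$-elicitable.
\item If $\rho^*$ is real-valued and has an oriented identification function on $\M^*$, then the condition in (ii) is also necessary. More precisely, for each strictly $\M$-consistent score $S$ of $(Q_p,\rho)$ there are a shifted score $R$ as in (ii), a function $a$ and a countable set $\mathsf C$ such that
$$
S(v,x,y)=R(x,y\vee v)-pR(x,v)+a(y)\qquad\text{for all }v,y\in\R,\ x\in\interior(\A_v)\setminus\mathsf C.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (ii). Write $R=S^*+g$ and define
\begin{equation}\label{eq:construction}
S(v,x,y)=R(x,y\vee v)-pR(x,v)-g(y\vee0),\qquad (v,x)\in\D.
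\end{equation}
We check that this is $\M$-integrable in $y$. The term $S^*(x,y\vee v)$ is integrable because the law of $Y\vee v$ lies in $\M^*$. The term $g(y\vee v)-g(y\vee0)$ vanishes for $y\ge r=v\vee0$. For any $x'\in\A_r$, we have $g=R(x',\cdot)-S^*(x',\cdot)$, and $R(x',\cdot)$ is increasing, hence bounded, on $[v\wedge0,r]$. So this term is Borel, and its absolute value is at most a constant plus $|S^*(x',y\vee v)|+|S^*(x',y\vee0)|$.

After adding $\arctan$ to $g$, we may assume that $R(x,\cdot)$ is strictly increasing on $I_x$. The restrictions $R_v$ of $R$ then satisfy the strict versions of (a)--(c), and Theorem \ref{thm:scores} applies.

For (i), suppose first that $R(x,\cdot)=c(x)$ on $I_x$. The score \eqref{eq:construction} then equals $R(x,y)-pc(x)-g(y\vee0)$ and does not depend on $v$. By the last assertion of Theorem \ref{thm:scores}, it is strictly consistent for $\rho$.

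Conversely, let $S(x,y)$ be strictly consistent for $\rho$. As a function on $\D\times\R$ it is consistent for $(Q_p,\rho)$. By \eqref{eq:form}, $S(x,\cdot)-a$ takes a single value $c(x)$ on $I_x$. Put $S^*(x,y)=S(x,y)+pc(x)/(1-p)$. For $G\in\M^*$, $x\in\A$ and all sufficiently small $v$,
$$
S\big(x,p\delta_v+(1-p)G\big)=pa(v)+(1-p)S^*(x,G).
$$
Applying this to $x$ and to $\rho^*(G)$ shows that $S^*$ is strictly $\M^*$-consistent for $\rho^*$. So $R=S^*-a$ has the required property.

Part (iii) is proved in Appendix \ref{app:A}.
\end{proof}

\begin{remark}
Compared with Theorem 5.3(ii) of \citet{FLWW24}, monotonicity is required only on $I_x$, and the shift need not be integrable. Example \ref{ex:three} shows that each change admits new generators. Their proof minimizes over $v$ for fixed $x$, which is not available here because the true quantile may lie outside $I_x$. Example \ref{ex:kink} shows that the set $\mathsf C$ in (iii) cannot be omitted.
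\end{remark}

\subsection{Applications and counterexamples}

\begin{example}\label{ex:lambda}
Let $\Lambda\colon\R\to(0,1)$ be continuous and strictly decreasing, and let $\rho^*(G)$ be the unique $x$ with $G(x-)\le\Lambda(x)\le G(x)$. This $\Lambda$-quantile is finitely determined, and $I_x=(-\infty,x]$. It is known to be elicitable \citep{BB15}, and a strictly consistent score is
$$
S^*(x,y)=\int_0^x\big(\id_{\{y\le z\}}-\Lambda(z)\big)\d z=(x\vee y)-(y\vee0)-\int_0^x\Lambda(z)\d z .
$$
The shift $g(y)=y\vee0$ makes it constant on $I_x$. Theorem \ref{thm:criterion}(i) thus recovers the elicitability of $\rho$, which is again a $\Lambda$-quantile.
\end{example}

The criterion can often be read off from the identification function. We call $\rho^*$ \emph{monotone} if it is increasing with respect to first-order stochastic dominance. The proof below uses mixtures of elementary scores, as in \citet{SPWZ14} and \citet{EGJK16}.

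\begin{corollary}\label{cor:monotone}
Let $\M=\M^q$ with $q\in\{0\}\cup[1,\infty]$, and let $\rho^*$ be real-valued with an oriented identification function $V$ on $\M^*$. If $V(\theta,\cdot)$ is locally BV for all $\theta$ in a dense subset of $\A$, then $(Q_p,\rho)$ is $\M$-elicitable. In particular, $(Q_p,\rho)$ is $\M$-elicitable whenever $\rho^*$ is monotone.
\end{corollary}

\begin{proof}
By orientation and the convexity of $\M^*$, the set $\A$ is an interval. We may assume that it is not a point. Choose a dense sequence $(\theta_n)$ in $\A$ such that $V_n=V(\theta_n,\cdot)$ is locally BV.

For $q<\infty$, the number $c_n=\sup_{y\ge1}|V_n(y)|/y^q$ is finite. Otherwise there are $y_j\ge1$ with $|V_n(y_j)|\ge2^jy_j^q$, and masses proportional to $2^{-j}y_j^{-q}$ define a member of $\M^*$ under which $V_n$ is not integrable. For $q=\infty$ put $c_n=0$. Let
$$
\lambda_n=\frac{2^{-n}}{1+c_n+|V_n(0)|+T_{V_n}(n)-T_{V_n}(-n)},
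$$
and define
$$
S^*(x,y)=\sum_n\lambda_n\id_{\{x>\theta_n\}}V_n(y),\qquad g=\sum_n\lambda_nT_{V_n}.
$$
Both series converge. The function $\sum_n\lambda_n|V_n|$ is locally bounded, and for $q<\infty$ it is at most $y^q$ on $[1,\infty)$. It is therefore $\M^*$-integrable. If $x^*=\rho^*(G)\ne x\in\A$, orientation gives
$$
S^*(x,G)-S^*(x^*,G)=\sum_{n:\ x\wedge x^*\le\theta_n<x\vee x^*}\lambda_n|V_n(G)|>0 .
$$
Since $S^*(x,\cdot)+g$ is increasing, Theorem \ref{thm:criterion}(ii) applies.

Let $\rho^*$ be monotone, $\theta\in\interior(\A)$ and $y<y'$. The function $V(\theta,\cdot)$ takes both signs, so $y$ is an atom of some $G\in\Mf$ with $V(\theta,G)=0$. Moving this atom to $y'$ gives a distribution $G'$ with $\rho^*(G')\ge\theta$, that is, $V(\theta,G')\le0$. Hence $V(\theta,y')\le V(\theta,y)$, and $V(\theta,\cdot)$ is locally BV.
\end{proof}

On these classes, the corollary covers the shortfall generators in Example 5.11 of \citet{FLWW24} without the lower bound on the loss function used there. It does not require cash invariance.

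For ratios of expectations, \citet[Proposition 5.9 and Remark 5.10]{FLWW24} showed that bounded variation is sufficient. We show that it is also necessary. Part (i) below is a version of the classical representation of scores for such ratios \citep[Theorem 8]{G11}. We prove it because we need it without regularity conditions.

\begin{proposition}\label{prop:ratio}
Let $\rho^*(G)=u(G)/b(G)$, where $u$ and $b$ are $\M^*$-integrable and $b>0$.
\begin{enumerate}[(i)]
\item If $R$ is strictly $\Mf$-consistent for $\rho^*$ and $x_0<x_1$ lie in $\interior(\A)$, then $R(x_1,\cdot)-R(x_0,\cdot)=\beta(\theta b-u)$ for some $\beta>0$ and $\theta\in(x_0,x_1)$.
\item Suppose that $u/b$ is not constant on any half-line $[v,\infty)$. Then $(Q_p,\rho)$ is $\M$-elicitable if and only if $u$ and $b$ are locally BV.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\nu$ be a finitely supported signed measure with $u(\nu)=b(\nu)=0$. Since $x_ib-u$ takes both signs, there are $G_0,G_1\in\Mf$ with $\rho^*(G_i)=x_i$ that both charge every atom of $\nu$. Let $G_t=(1-t)G_0+tG_1$. For some $\varepsilon>0$ and all $t$, the measure $G_t+\varepsilon\nu$ is positive, and its normalization has the same ratio as $G_t$. So $\rho^*(G_t)$ minimizes both $R(x,G_t)$ and $R(x,G_t)+\varepsilon R(x,\nu)$. Lemma \ref{lem:affine}(ii) gives $R(x_0,\nu)=R(x_1,\nu)$.

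As $\nu$ was arbitrary, $R(x_1,\cdot)-R(x_0,\cdot)=\alpha b-\beta u$ for some $\alpha,\beta\in\R$. Strict consistency gives $\alpha-\beta x_0>0>\alpha-\beta x_1$, which proves the claim with $\theta=\alpha/\beta$.

(ii) The identification function $xb(y)-u(y)$ is oriented. If the pair is elicitable, take $R$ from Theorem \ref{thm:criterion}(iii). For any $v$, the interval $\A_v$ has interior points $x_0<x_1<x_2$, and the three functions $R(x_i,\cdot)$ are increasing on $(-\infty,v]$. By (i), $\theta b-u$ is a difference of increasing functions on $(-\infty,v]$ for two distinct values of $\theta$. Hence $u$ and $b$ are locally BV. For the converse, apply Theorem \ref{thm:criterion}(ii) with $S^*(x,y)=\int_0^x(zb(y)-u(y))e^{-z^2}\d z$ and $g=T_u+T_b$.
\end{proof}

\begin{example}\label{ex:three}
Let $\M=\M^0$ and $\rho^*(G)=u(G)$, with $u$ bounded and continuous. This generator is identifiable, and $S^*(x,y)=x^2/2-xu(y)$ is strictly consistent for it.
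\begin{enumerate}[(i)]
\item If $u$ is nowhere differentiable, then $(Q_p,\rho)$ is not elicitable, by Proposition \ref{prop:ratio}(ii). So elicitability and identifiability of the generator are not enough.
\item If $u=\sin$, then $(Q_p,\rho)$ is elicitable. However, no strictly $\M^0$-consistent score for $\rho^*$ is increasing in $y$. Indeed, $\M^0$-integrable functions are bounded, so Proposition \ref{prop:ratio}(i) would give $\sin$ finite total variation on $\R$.
\item Let $u(y)=y\sin(1/y)$ for $y<0$ and $u(y)=0$ for $y\ge0$. This function has unbounded variation near $0$. By Proposition \ref{prop:ratio}(i), no shifted score is increasing on all of $\R$ for every $x$. Nevertheless, $(Q_p,\rho)$ is elicitable. If $x\ne0$ and $y\in I_x$, then $y<0$ and $|x|\le\min(1,|y|)$, so
$$|xu'(y)|\le\min(1,|y|)\,(1+1/|y|)\le2 .$$
Thus $S^*(x,y)+2y$ is increasing on $I_x$. This is also true for $x=0$, and Theorem \ref{thm:criterion}(ii) applies.
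\end{enumerate}
\end{example}

\section{Results on elicitation complexity}\label{sec:complexity}

When $(Q_p,\rho)$ is not elicitable, one may hope to repair this by reporting finitely many further quantities. We show that this can be impossible. Let $\mathcal N$ be the class of continuous distributions whose support is an interval. It is closed under taking tails, and on it the quantile is single-valued and identifiable. The following is the complexity with respect to identifiable functionals of \citet{FK21}, the least restrictive of their four main classes.

\begin{definition}
For $T\colon\mathcal N\to\R$, let $\elic(T)$ be the least $k$ such that $T=\psi\circ\Gamma$ for some map $\psi$ and some $\mathcal N$-elicitable and $\mathcal N$-identifiable $\Gamma\colon\mathcal N\to\R^k$. If there is no such finite $k$, put $\elic(T)=\infty$.
\end{definition}

In this section, $u\colon\R\to\R$ is bounded, continuous and not constant on any open interval, and
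$$
\rho_u^*(G)=\int u\d G,\qquad \rho_u(F)=\frac1{1-p}\int_p^1u\big(F^{-1}(r)\big)\d r .
$$
Let $\Sigma(u)$ be the set of points that have no neighborhood on which $u$ has bounded variation.

\begin{theorem}\label{thm:complexity}
We have $\elic(\rho_u^*)=1$. Moreover,
\begin{enumerate}[(i)]
\item $\elic(\rho_u)\ge2$, with equality if and only if $\Sigma(u)$ is empty;
\item $\elic(\rho_u)=\infty$ if $\Sigma(u)$ has an interior point, and in particular if $u$ is nowhere differentiable.
\end{enumerate}
\end{theorem}

For a compact interval $J$ with nonempty interior, let $\mathcal D_J\subseteq\mathcal N$ be the convex class of distributions on $J$ with a continuous, strictly positive density. The lower bounds come from the next proposition, so they persist on any class that contains the classes $\mathcal D_J$. Its proof is in Appendix \ref{app:B}.

\begin{proposition}\label{prop:local}
Suppose that $\rho_u=\psi\circ\Gamma$ on $\mathcal D_J$, where $\Gamma\colon\mathcal D_J\to\R^k$ is $\mathcal D_J$-elicitable and $\mathcal D_J$-identifiable. Then $k\ge2$, and $\Sigma(u)$ contains no open subinterval of $J$. If $k=2$, then $\Sigma(u)\cap\interior(J)=\emptyset$.
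\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:complexity}]
The generator is nonconstant, elicitable and identifiable, so its complexity is one. If $\Sigma(u)$ is empty, then $u$ is locally BV, and $(Q_p,\rho_u)$ is $\M^0$-elicitable by Proposition \ref{prop:ratio}. On $\mathcal N$ it has the identification function
$$\big(\id_{\{y\le v\}}-p,\ (x-u(y))\id_{\{y>v\}}\big),$$
so $\elic(\rho_u)\le2$. The lower bounds follow from Proposition \ref{prop:local}, with $J$ large enough. Finally, functions of bounded variation are differentiable almost everywhere, so a nowhere differentiable $u$ has $\Sigma(u)=\R$.
\end{proof}

\begin{example}\label{ex:3}
The complexity can also be finite and larger than two. Let $u_1$ be the function in Example \ref{ex:three}(iii), let $u_2(y)=\arctan(y\vee0)$, and put $u=u_1+u_2$. Then $\Sigma(u)=\{0\}$, so $\elic(\rho_u)\ge3$. Define $\rho_{u_1}$ and $\rho_{u_2}$ by the same formula as $\rho_u$. Both pairs $(Q_p,\rho_{u_i})$ are elicitable, by Example \ref{ex:three}(iii) and Proposition \ref{prop:ratio}. The sum of their scores, each extended to $\R^2$, is strictly consistent for $(Q_p,\rho_{u_1},\rho_{u_2})$. This triple is $\mathcal N$-identifiable as above, and it determines $\rho_u$. Hence $\elic(\rho_u)=3$.
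\end{example}

\section{Concluding remarks}\label{sec:concl}

The elicitability of a tail risk measure is governed by the behavior of the generator's scores on the sets $I_x$. Constancy there characterizes the elicitability of $\rho$. Monotonicity there is sufficient for the elicitability of $(Q_p,\rho)$, and it is necessary for real-valued generators with an oriented identification function. For other finitely determined generators, the necessary and sufficient condition that we have proved is the one in Theorem \ref{thm:scores}, which involves a family of scores.

Two questions on complexity remain. First, we have not determined $\elic(\rho_u)$ when $\Sigma(u)$ is nonempty and nowhere dense, apart from the lower bound three and Example \ref{ex:3}. Second, our counterexamples are not monotone. Corollary \ref{cor:monotone} shows that the obstruction disappears for monotone generators with an oriented identification function. We do not know whether the bound $k+1$ holds for all monotone generators of complexity $k$.

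\appendix
\section*{Appendices}

\section{Proofs in Section \ref{sec:main}}\label{app:A}

\begin{proof}[Proof of Theorem \ref{thm:criterion}(iii)]
The claim is trivial for constant $\rho^*$, so assume that $\rho^*$ is not constant. Let $V$ be an oriented identification function, and take $a$, $R_v$ and $H^*$ from the proof of Theorem \ref{thm:scores}. We shall merge the functions $R_v$ into one by taking one-sided limits in $x$.

Orientation has two consequences. First, if $\rho^*(G)<\rho^*(K)$, then $t\mapsto\rho^*((1-t)G+tK)$ is an increasing bijection from $[0,1]$ onto $[\rho^*(G),\rho^*(K)]$. Indeed, the affine function $t\mapsto V(z,(1-t)G+tK)$ is strictly decreasing with exactly one zero in $[0,1]$ if $z$ lies in that interval, and it has no zero there otherwise. In particular, each $\A_w$ is an interval. Second, if $x<\sup\A_w$, then $V(x,y)<0$, that is, $\rho^*(\delta_y)>x$, for some $y\ge w$.

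\emph{Step 1: one-sided limits.} Let $x\in\A_w$ with $x<\sup\A_w$. Take any $G,K\in\Mf_{\ge w}$ with $\rho^*(G)=x<\rho^*(K)$, and put
$$G_t=(1-t)G+tK,\qquad x_t=\rho^*(G_t),\qquad h(t)=H^*(G_t),\qquad \ell_t(s)=R_w(x_t,G_s).$$
The affine function $\ell_t$ lies above $h$ and touches it at $t$. For $t<t'$, the difference $\ell_t-\ell_{t'}$ is nonpositive at $t$ and nonnegative at $t'$, hence nonnegative at $1$. With the symmetric argument, this gives the familiar order-sensitivity \citep{N85}: for all $w$ and $K\in\Mf_{\ge w}$,
\begin{equation}\label{eq:order}
z\mapsto R_w(z,K),\ z\in\A_w,\quad\text{decreases for }z\le\rho^*(K)\text{ and increases for }z\ge\rho^*(K).
\end{equation}
Since $h$ is concave and Lipschitz, $\ell_t(s)\to h(0)+sh'(0+)$ as $t\downarrow0$. Hence
\begin{equation}\label{eq:limits}
\lim_{z\downarrow x}R_w(z,G)=H^*(G),\qquad \lim_{z\downarrow x}R_w(z,K)=h(0)+h'(0+).
\end{equation}
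For $y\ge w$, we may also use $(1-\varepsilon)K+\varepsilon\delta_y$ in place of $K$, with $\varepsilon>0$ small. By linearity, the limit
$$R^+(x,y)=\lim_{z\downarrow x}R_w(z,y)$$
exists, is finite, and is expressed through $H^*$ alone. By (b), it is unchanged when $w$ is decreased. So $R^+(x,\cdot)$ is well defined on $\R$ for every $x\in\A$ with $x<\sup\A$. By (a) and \eqref{eq:limits},
\begin{equation}\label{eq:support}
R^+(x,G)\ge H^*(G)\quad\text{for all }G\in\Mf,\quad\text{with equality if }\rho^*(G)=x .
\end{equation}
Left limits define $R^-(x,\cdot)$ for $x\in\A$ with $x>\inf\A$, with the same properties.

\emph{Step 2: definition of $R$.} Fix $x\in\A$. The intervals $\A_v$ with $v\in I_x$ and $\A_v\ne\{x\}$ are nested and contain $x$, and there is at least one of them. So either all of them contain points to the right of $x$, or all of them contain points to the left of $x$. Put $R(x,\cdot)=R^+(x,\cdot)$ in the first case, and $R(x,\cdot)=R^-(x,\cdot)$ otherwise. In Steps 3 and 4 we treat the first case; the other follows on replacing $\rho^*$ by $-\rho^*$.

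By \eqref{eq:support}, $R$ is $\Mf$-consistent for $\rho^*$. Suppose that $R(x,K)=H^*(K)$ for some $K\in\Mf$, and take $G\in\Mf$ with $\rho^*(G)=x$. Then $H^*$ is affine on the segment from $G$ to $K$. Lemma \ref{lem:affine}(iii), applied to the strictly consistent $R_w$ with $w$ small, gives $\rho^*(K)=x$. So $R$ is strictly $\Mf$-consistent.

\emph{Step 3: monotonicity.} Let $w<v$ with $v\in I_x$. If $\A_v\ne\{x\}$, we let $z\downarrow x$ in the inequality $R_w(z,w)\le R_w(z,v)$ from (c), and obtain $R(x,w)\le R(x,v)$.

Now let $\A_v=\{x\}$. Then $\rho^*(\delta_v)=x$, so $R(x,v)=H^*(\delta_v)=R_y(x,v)$ for all $y\le v$. If also $\A_w=\{x\}$, then
$$R(x,w)=H^*(\delta_w)=R_w(x,w)\le R_w(x,v)=R(x,v).$$
Otherwise there is $y\ge w$ with $\rho^*(\delta_y)>x$. Necessarily $y<v$ and $\A_y\ne\{x\}$. The case already treated, \eqref{eq:order} with $K=\delta_y$, and (c) give, in this order,
$$R(x,w)\le R(x,y)\le R_y(x,y)\le R_y(x,v)=R(x,v).$$

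\emph{Step 4: integrability.} Put $S^*(x,y)=R(x,y)+a(y)$, and let $G\in\M^*$. Choose $w$ and $x'>x$ with $G\in\M_{\ge w}$ and $[x,x']\subseteq\A_w$. By \eqref{eq:Rv}, the functions $f_z=R_w(z,\cdot)+a$, $z\in\A_w$, are Borel on $[w,\infty)$ and $G$-integrable. They converge pointwise to $S^*(x,\cdot)$ as $z\downarrow x$. For $z\in[x,x']$, we have $f_z\le f_x\vee f_{x'}$ by \eqref{eq:order} applied to point masses. Also, $f_z(G)\ge f_{\rho^*(G)}(G)$ by \eqref{eq:lifted} and the $\M$-consistency of $S$. Fatou's lemma, applied to $(f_x\vee f_{x'})-f_z$, shows that $S^*(x,\cdot)$ is $G$-integrable.

By Step 2 and Lemma \ref{lem:finite}, $S^*$ is strictly $\M^*$-consistent. So $R=S^*-a$ is a shifted score, and it is increasing on each $I_x$ by Step 3.

\emph{Step 5: the representation.} Let $x\in\interior(\A)$. The function $R^+(x,\cdot)-R^-(x,\cdot)$ has integral zero under each $G\in\Mf$ with $V(x,G)=0$. Since $V(x,\cdot)$ takes both signs, testing with distributions on one or two points shows that this function equals $\lambda(x)V(x,\cdot)$ for a number $\lambda(x)$.

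Each point of $\interior(\A)$ lies in an open interval $U$ such that $U\subseteq\A_w$ and $\sup U<\rho^*(\delta_y)$ for some $w$ and some $y\ge w$. On $U$, the function $V(\cdot,y)$ does not vanish, and $R_w(\cdot,y)$ is monotone and so has at most countably many jumps. Countably many such intervals cover $\interior(\A)$. Therefore $\mathsf C=\{x\in\interior(\A):\lambda(x)\ne0\}$ is countable.

Let $x\in\interior(\A_v)\setminus\mathsf C$. For $K\in\Mf_{\ge v}$ with $\rho^*(K)>x$, \eqref{eq:order} gives
$$R^+(x,K)\le R_v(x,K)\le R^-(x,K),$$
and both bounds equal $R(x,K)$. Perturbing $K$ by $\delta_y$ as in Step 1 gives $R_v(x,y)=R(x,y)$ for all $y\ge v$. Substituting this in \eqref{eq:form} completes the proof.
\end{proof}

\section{Proofs in Section \ref{sec:complexity}}\label{app:B}

The transversal slice in Step 2 below and the differentiability estimate in Step 3 follow \citet[Lemmas 5--7]{J26}, who works with finitely many outcomes. We give the arguments in full for densities. The additional ideas are to choose a slice that leaves the density unchanged near the quantile, and to integrate around a rectangle in the dual variables.

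\begin{proof}[Proof of Proposition \ref{prop:local}]
We identify distributions with their densities. Let $X$ be the space of continuous functions on $J$ with integral zero, with the supremum norm. Then $\mathcal D_J$ is an open convex subset of a translate of $X$. An integrable function $\varphi$ defines the linear functional $\eta\mapsto\int_J\varphi\eta$ on $X$, which is zero only if $\varphi$ is almost everywhere constant. Write $v(f)$ for the $p$-quantile of $f$; it is continuous in $f$. The symbol $\int_v$ denotes the Lebesgue integral over $J\cap(v,\infty)$.

Let $S$ be a strictly consistent score and $V$ an identification function for $\Gamma$. Put
$$H(f)=\min_rS(r,f),\qquad N_f=\Big\{\eta\in X:\int_JV(\Gamma(f),y)\eta(y)\d y=0\Big\}.$$
The function $H$ is concave, and hence continuous on finite-dimensional affine slices of $\mathcal D_J$. We have $\codim N_f\le k$, and the level set of $\Gamma$ through $f$ is $(f+N_f)\cap\mathcal D_J$. By strict consistency and Lemma \ref{lem:affine}(iii),
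\begin{equation}\label{eq:flat}
H\text{ is affine on the segment }[f,f']\iff\Gamma(f)=\Gamma(f')\iff f'-f\in N_f .
\end{equation}

\emph{Step 1: $\Gamma$ determines the quantile.} We have $(1-p)\rho_u(f)=\int_{v(f)}uf$. For $\eta\in X$, the implicit function theorem shows that $v(f+t\eta)$ has derivative $\big(\int_{v(f)}\eta\big)/f(v(f))$ at $t=0$. Hence
$$
(1-p)\frac{\mathrm d}{\mathrm dt}\rho_u(f+t\eta)\Big|_{t=0}=\int_{v(f)}u\eta-u(v(f))\int_{v(f)}\eta=\int_Ju\big(y\vee v(f)\big)\eta(y)\d y .
$$
Since $\rho_u$ is constant on the level set through $f$, the function $u(\cdot\vee v(f'))$ annihilates $N_f$ for every $f'$ in that level set.

The functions $u(\cdot\vee v)$, $v\in\interior(J)$, are linearly independent modulo constants. Indeed, just to the right of the smallest $v$ occurring in a nontrivial linear combination, the combination is a nonzero multiple of $u$ plus a constant. So $v(\cdot)$ takes at most $k$ values on the level set. As that set is convex, $v(\cdot)$ is constant on it. It follows that
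\begin{equation}\label{eq:annihilate}
\int_{v(f)}\eta=0\quad\text{and}\quad\int_{v(f)}u\eta=0\qquad\text{for all }\eta\in N_f .
\end{equation}
These two functionals are linearly independent on $X$, so $2\le\codim N_f\le k$.

It now suffices to prove the following claim: \emph{if $f\mapsto\codim N_f$ has a local maximum at $f_0$, then $v_0=v(f_0)\notin\Sigma(u)$.} Indeed, for any open interval $J'\subseteq J$, the codimension attains its maximum on the nonempty open set $\{f:v(f)\in J'\}$. If $k=2$, every $f_0$ is a local maximum, and $v(f_0)$ can be any interior point of $J$.

\emph{Step 2: a transversal slice.} Let $X_0$ be the space of all $\eta\in X$ that vanish in some neighborhood of $v_0$. A linear functional that vanishes on $N_{f_0}$ is given by a linear combination of the components of $V(\Gamma(f_0),\cdot)$, hence by an integrable function. If it also vanishes on $X_0$, this function is almost everywhere constant, and the functional is zero. Thus $X=X_0+N_{f_0}$. Choose $E\subseteq X_0$ with $X=E\oplus N_{f_0}$. Since $E$ is finite-dimensional, its members vanish on a common open interval $U$ with $v_0\in U\subseteq J$.

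For $f\in f_0+E$ near $f_0$, we have $N_f\cap E=\{0\}$. Otherwise there are $f_n\to f_0$ in $f_0+E$ and unit vectors $e_n\in N_{f_n}\cap E$ converging to some $e$. For a fixed small $\varepsilon>0$, the function $H$ is affine on $[f_n,f_n+\varepsilon e_n]$, and by continuity on $[f_0,f_0+\varepsilon e]$. Then \eqref{eq:flat} gives $e\in N_{f_0}\cap E$, a contradiction.

Since the codimension is locally maximal at $f_0$, there is a closed ball $B\subseteq\mathcal D_J$ around $f_0$ in $f_0+E$ such that
$$X=E\oplus N_f\quad\text{and}\quad v(f)\in U\qquad\text{for all }f\in B.$$
By \eqref{eq:flat}, $H$ is strictly concave on $B$.

\emph{Step 3: dual variables.} For $\xi$ in the dual space $E'$, let $f_\xi$ be the unique maximizer of $H(f)-\xi(f-f_0)$ over $B$. It depends continuously on $\xi$, by compactness and uniqueness. So the set $\Omega$ of all $\xi$ with $f_\xi$ in the relative interior of $B$ is open. Let $\xi_0$ be a supergradient of $H|_B$ at $f_0$. Then $f_{\xi_0}=f_0$ and $\xi_0\in\Omega$.

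Let $\xi\in\Omega$. The directional derivative of $H$ at $f_\xi$ is finite and superlinear on $X$, and it is bounded above by $\xi$ on $E$. By the Hahn--Banach theorem, we can choose a linear extension $\sigma_\xi$ of $\xi$ to $X$ that is a supergradient of $H$ at $f_\xi$.

Fix $\eta\in X$ and write $\eta=e+n$ with $e\in E$ and $n\in N_{f_\xi}$. For small $\varepsilon>0$, the function $H$ is affine on $[f_\xi-\varepsilon n,f_\xi+\varepsilon n]$. So $\sigma_\xi$ is a supergradient at both endpoints of this segment. For $\xi'\in\Omega$, monotonicity of supergradients gives $(\sigma_{\xi'}-\sigma_\xi)(f_{\xi'}-f_\xi\pm\varepsilon n)\le0$. Therefore
$$
\varepsilon\,|(\sigma_{\xi'}-\sigma_\xi)(n)|\le\|\xi'-\xi\|\,\|f_{\xi'}-f_\xi\|=o(\|\xi'-\xi\|)\qquad\text{as }\xi'\to\xi,
$$
and so
\begin{equation}\label{eq:derivative}
\sigma_{\xi'}(\eta)-\sigma_\xi(\eta)=(\xi'-\xi)(e)+o(\|\xi'-\xi\|).
\end{equation}

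Define $\alpha,\beta\in E'$ by $\alpha(e)=\int_{v_0}e$ and $\beta(e)=\int_{v_0}ue$. Members of $E$ vanish on $U$, so the lower limit $v_0$ may be replaced by $v(f_\xi)$. For the decomposition $\eta=e+n$ above, \eqref{eq:annihilate} then gives $\alpha(e)=\int_{v(f_\xi)}\eta$ and $\beta(e)=\int_{v(f_\xi)}u\eta$. For $\xi=\xi_0+s\alpha+t\beta\in\Omega$, write $w(s,t)=v(f_\xi)$ and $\Phi_\eta(s,t)=\sigma_\xi(\eta)$. By \eqref{eq:derivative}, $\Phi_\eta$ has the continuous partial derivatives
\begin{equation}\label{eq:partials}
\partial_s\Phi_\eta(s,t)=\int_{w(s,t)}\eta,\qquad \partial_t\Phi_\eta(s,t)=\int_{w(s,t)}u\eta .
\end{equation}

\emph{Step 4: integration around a rectangle.} The functional $\eta\mapsto\int_{v_0}\eta$ is nonzero on $X$ and vanishes on $N_{f_0}$, so $\alpha\ne0$. The supergradients of $H|_B$ at $f_0$ form a compact convex set. Hence $\{s:f_{\xi_0+s\alpha}=f_0\}$ is a compact interval containing $0$. Choose $s_-<0<s_+$ outside this interval, but so close to it that $\xi_0+s\alpha\in\Omega$ for all $s\in[s_-,s_+]$.

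For $s=s_\pm$ and $f=f_{\xi_0+s\alpha}\ne f_0$, uniqueness of the maximizers gives
$$s\,\alpha(f-f_0)<H(f)-H(f_0)-\xi_0(f-f_0)<0 .$$
Since $\alpha(f-f_0)=\int_{v_0}f-(1-p)$, this means $w(s_+,0)<v_0<w(s_-,0)$. By continuity there are $\tau,\delta>0$ such that the rectangle $[s_-,s_+]\times[0,\tau]$ is mapped into $\Omega$, and
$$w(s_+,t)<v_0-\delta,\qquad w(s_-,t)>v_0+\delta\qquad\text{for all }t\in[0,\tau].$$

Let $m_t(y)$ be the Lebesgue measure of $\{s\in[s_-,s_+]:w(s,t)<y\}$. It is bounded and increasing in $y$. For every $\eta\in X$ supported in $(v_0-\delta,v_0+\delta)$, \eqref{eq:partials} and Fubini's theorem give
\begin{gather*}
\Phi_\eta(s_+,\tau)-\Phi_\eta(s_+,0)=\tau\int_Ju\eta,\qquad \Phi_\eta(s_-,\tau)-\Phi_\eta(s_-,0)=0,\\
\Phi_\eta(s_+,t)-\Phi_\eta(s_-,t)=\int_Jm_t\eta,\qquad t\in\{0,\tau\}.
\end{gather*}
Combining the four identities yields $\int_J(\tau u-m_\tau+m_0)\eta=0$. So $\tau u-m_\tau+m_0$ is almost everywhere constant on $(v_0-\delta,v_0+\delta)$. On a dense subset of this interval, $u$ therefore agrees with a function of bounded variation. As $u$ is continuous, it has bounded variation on the interval. Thus $v_0\notin\Sigma(u)$, which proves the claim.
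\end{proof}

\end{document}
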